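# Inexact trust-region algorithms on compact Riemannian manifolds: below the dimension-free complexity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasai and Mishra showed that an inexact trust-region algorithm on a compact submanifold reaches an $(\epsilon_g,\epsilon_H)$-optimal point in $O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations. We give a deterministic algorithm with smaller exponents on every compact submanifold of dimension $d\ge2$. For $\epsilon_g=\epsilon_H=\epsilon$, it lowers the exponent from $3$ to $\min\{\frac{d-1}{3},\frac{3(d-1)}{d+2}\}$. Among deterministic algorithms, this exponent is optimal on surfaces and within $\min\{1/3,3/d\}$ of optimal in general. For finite sums, a sub-sampled variant uses $\tilde O(\epsilon^{-\max\{2,\,3(d-1)/(d+2)\}})$ component evaluations in total. This is below $\epsilon^{-3}$ in every dimension, and it is optimal up to logarithms for $d\le7$.

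## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M} f(x),\tag{1}$$

in which $\mathcal M$ is a compact Riemannian manifold of dimension $d$ and $f$ may be an average $\frac1n\sum_{i=1}^n f_i$ of many components. Spheres, rotation groups, and Stiefel and Grassmann manifolds are the usual examples [2]. The goal is a point whose gradient has norm at most $\epsilon_g$ and whose Hessian has no eigenvalue below $-\epsilon_H$.

The *Riemannian trust-region* algorithm (RTR) finds such a point in $O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations [3]. Kasai and Mishra [1, Thm. 3.1] proved the same bound with inexact gradients and Hessians, and Deng and Mu [4] lowered its first term to $\epsilon_g^{-2}$. Cubic regularization attains $O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ [5], as does a variant of RTR when $\epsilon_H=\sqrt{\epsilon_g}$ [6]. This rate is optimal in Euclidean spaces of unrestricted dimension [7, 8]. For sampled objectives, the bounds of [8, 9] that are independent of $n$ are at least $\epsilon_g^{-3}+\epsilon_H^{-3}$. See also [10] on the reuse of samples.

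Compactness is assumed in [1], but it serves there only to bound constants. It is known to speed up the search for *first-order* points on the cube $[0,1]^d$. Vavasis [11] used a warm start, and Bubeck and Mikulincer [12] introduced the *cut-and-flow* and *parallel trap* techniques, which were refined in [13]. The work closest to ours is by Sun and Bao [14]. For a Lipschitz Hessian and an exact oracle, they show that the deterministic first-order complexity on the cube has order $\epsilon_g^{-1/3}$ for $d=2$ and $\epsilon_g^{-3(d-1)/(2(d+2))}$ for $d\ge3$. Randomized first-order complexity is studied in [15, 16].

We study the cost of the curvature condition, and of sub-sampling, on a fixed compact manifold.

- **Theorem 3.1** improves the rates of [1, 3–6] for all pairs of tolerances. Its terms in $\epsilon_g$ alone are the rates of [14]. In the dimension-free theory, a curvature tolerance $\epsilon_H$ costs as much as a gradient tolerance $\epsilon_H^2$. For $d\le6$, our bound in $\epsilon_H$ is polynomially smaller than the rate of [14] at tolerance $\epsilon_H^2$. For $d\ge7$, it is the second-order Riemannian counterpart of that rate.
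- **Theorem 3.2** gives lower bounds for the curvature condition alone, on every compact manifold of dimension at least two.
- **Theorem 4.1** bounds the total number of component evaluations by a power of $1/\min\{\epsilon_g,\epsilon_H\}$ that is less than three in every dimension. For $d\le7$, the entire run costs, up to logarithms, no more than the samples prescribed for a single iteration in [1, Thm. 4.1].

Section 2 fixes the setting. Sections 3 and 4 present the inexact and sub-sampled algorithms, and Section 5 compares the exponents. All proofs are in the supplementary material.

## 2 Preliminaries and assumptions

We write $|\cdot|$ for the norm of the ambient space $\mathbb R^N$ and $\nabla^l$ for the $l$-th covariant derivative. The objective is twice continuously differentiable. Positive constants $C$ and $c$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the manifold, the retraction and the constants of Assumption 2. They do not depend on the tolerances or on $n$.

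### 2.1 Riemannian trust-region models

Let $R$ be a retraction. For $y$ near $p$, put $\eta=R_p^{-1}(y)$ and

$$P_pf(y)=f(p)+\langle\operatorname{grad}f(p),\eta\rangle+\tfrac12\langle\operatorname{Hess}f(p)[\eta],\eta\rangle.\tag{2}$$

An *oracle call* at $p$ returns approximations of the value, gradient and Hessian at $p$. Substituting them into (2) gives the inexact model $m_p$. An iteration of RTR builds one such model, so we measure complexity in oracle calls.

### 2.2 Essential assumptions

**Definition 2.1.** *A point $x$ is $(\epsilon_g,\epsilon_H)$-optimal if $\|\operatorname{grad}f(x)\|\le\epsilon_g$ and $\operatorname{Hess}f(x)\succeq-\epsilon_H\mathrm{Id}$.*

**Assumption 1** (Compact submanifold). *$\mathcal M\subset\mathbb R^N$ is a smooth compact submanifold without boundary, of dimension $d\ge2$, with the induced metric. The retraction is smooth and of second order.*

**Assumption 2** (Restricted Lipschitz Hessian). *The value, gradient and Hessian of $f$ are bounded in norm by $L$. For all $p\in\mathcal M$ and $\|\eta\|\le\Delta_{\max}$,*
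$$|(f-P_pf)(R_p(\eta))|\le L\|\eta\|^3 .$$

The inequality is [1, Assumption 2], imposed at every point instead of at the iterates only. On a compact manifold it holds whenever $f$ has a Lipschitz Hessian.

**Assumption 3** (Oracle of accuracy $r$). *The errors in the returned value, gradient and symmetric Hessian are at most $r^3$, $r^2$ and $r$ in norm.*

For $d\ge3$ and $\epsilon_H\asymp\sqrt{\epsilon_g}$, our choice of $r$ gives the derivative tolerances of [1] up to constants. For any $r$, the exact function values used in [1] suffice to implement the oracle. Indeed, by Assumption 2, central differences of $f\circ R_p$ with step $cr$ achieve the required accuracy from $O(d^2)$ values. Theorem 3.1 therefore holds with the oracle of [1] for all tolerances.

Compactness provides a radius $t_0\in(0,1]$ with the following properties. The injectivity radius exceeds $2t_0$. On $\{y\in\mathcal M:|y-p|\le5t_0\}$, the map $R_p^{-1}$ is defined, has uniformly bounded derivatives up to order three, and satisfies $\|R_p^{-1}(y)\|\le\min\{2|y-p|,\Delta_{\max}\}$. Also, a $t$-separated subset of $\mathcal M$ of diameter $\rho$ has at most $C(1+\rho/t)^d$ points.

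Lemma A.1 gives a constant $\kappa\ge1$ such that

$$|m_p(y)-f(y)|\le\kappa h^3\qquad\text{if } |y-p|\le h\text{ and } r\le h\le t_0.\tag{3}$$

The algorithms are given these constants.

## 3 Riemannian trust-regions with inexact models and cuts

Define

$$a=\frac{d-1}{3},\qquad b=\frac{3(d-1)}{d+2}.$$

A *box* is a closed axis-parallel box in $\mathbb R^N$. Following [12], we say that $(B,x)$ *traps* a function $F$ if $x\in\mathcal M\cap B$ and $F>F(x)$ on $\mathcal M\cap\partial B$. The box $B$ then contains a local minimizer of $F$ on $\mathcal M$.

A *section* of $B$ is a set $\mathcal M\cap B\cap\{y_i=s\}$. Let $\rho$ be the longest side of $B$. By Lemma A.2, every interval of length at least $\rho/5$ contains an $s$ whose section is covered by $C(1+\rho/h)^{d-1}$ balls of radius $h$ centered on $\mathcal M$. We call such a section *cheap*.

Let $F=f+\Phi$, where $\Phi$ is known, and let $\Sigma$ be a compact subset of a union of cheap sections. To *scan* $\Sigma$ at resolution $h$, call the oracle at $x$ and at the centers $p$ of the covering balls. Then minimize $m_p(y)+\Phi(y)$ over all pairs with $y\in\Sigma$ and $|y-p|\le h$. The scan is *successful* if the minimum is at most $m_x(x)+\Phi(x)-3\kappa h^3$. In that case, $x$ is replaced by the minimizer. The scan of an empty set is unsuccessful.

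---

**Algorithm 1** Inexact RTR with cuts

**Require:** accuracy $r$ and radius $\Delta\in[r,1]$.

1. Take any $x\in\mathcal M$ and a fixed cube $B$ containing $\mathcal M$ in its interior.
2. While the longest side $\rho$ of $B$ exceeds $\Delta$:
   - Set $h^3=r\Delta^2(\rho/\Delta)^b$. With $\Phi=0$, scan a cheap section in the middle third of that side.
   - Call Step $\lceil5(\rho/\Delta)^b\rceil$ times.
   - Split $B$ along the section and keep the part containing $x$.
3. Output Finish$(B,x,0)$.

**Step**

1. Set $h^3=r\Delta^2$. Form a box $B^x$ around $x$ whose $2N$ faces are at distances in $[\Delta,2\Delta]$ from $x$ and give cheap sections of $x+[-2\Delta,2\Delta]^N$.
2. With $\Phi=0$, scan $\mathcal M\cap B\cap\partial B^x$.
3. If the scan is unsuccessful, stop the algorithm and output Finish$(B\cap B^x,\,x,\,5\kappa r|\cdot-x|^2)$.

**Finish$(B,x,\Phi)$**

1. While the longest side of $B$, say $[s,s+\rho]$ in coordinate $i$, has $\rho>r$:
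   - Set $h^3=r^3+r\rho^{5/2}\Delta^{-1/2}$. Scan the union of two cheap sections, at $s_1\in s+\rho[\frac15,\frac25]$ and $s_2\in s+\rho[\frac35,\frac45]$.
   - Add $500\kappa h^3\rho^{-2}|\cdot-x|^2$ to $\Phi$.
   - Replace $B$ by $B\cap\{y_i\le s_2\}$ if $x_i\le s+\rho/2$, and by $B\cap\{y_i\ge s_1\}$ otherwise.
2. Return a minimizer of $\|\operatorname{grad}m_x\|$ over $\mathcal M\cap B$.

---

The outer loop follows cut-and-flow [12]. Finish combines the parallel trap [12, 13] with quadratic penalties of the kind used in the Borwein–Preiss variational principle [17]. These penalties preserve second-order information.

Searching the boundary of a region for descent is discussed in [12, Sec. 3]. Here it lets the radius $\Delta$ be chosen independently of $r$. A successful Step lowers $f$ by order $r\Delta^2$ using order $(\Delta/r)^a$ calls. When $a<2$, a large region thus gains more per call than an ordinary trust-region step of radius $r$.

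**Theorem 3.1** (Complexity of Algorithm 1). *Let Assumptions 1–3 hold. There is $r_0>0$ such that, for $r\le r_0$ and $r\le\Delta\le1$, Algorithm 1 returns a $(Cr\Delta,Cr)$-optimal point after at most $Cr^{-a}\Delta^{a-b}$ oracle calls.*

*Consequently, for all $0<\epsilon_g,\epsilon_H<1$, suitable $r$ and $\Delta$ give an $(\epsilon_g,\epsilon_H)$-optimal point in $T$ calls, where*

$$T=\begin{cases}
O\big(\max\{\epsilon_g^{-1/3},\ \epsilon_H^{-1/3}\}\big),& d=2,\\[1mm]
O\big(\max\{\epsilon_g^{-b/2},\ \epsilon_g^{-(b-a)}\epsilon_H^{-(2a-b)},\ \epsilon_H^{-a}\}\big),& 3\le d\le6,\\[1mm]
O\big(\max\{\epsilon_g^{-b/2},\ \epsilon_H^{-b}\}\big),& d\ge7.
\end{cases}$$

For example, $d=4$ gives $O(\max\{\epsilon_g^{-3/4},(\epsilon_g\epsilon_H)^{-1/2},\epsilon_H^{-1}\})$. In every dimension, the bound is at most the dimension-free rate $\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}$ raised to the power $(d-1)/(d+2)$.

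The next theorem places no condition on the gradient, so it applies for every $\epsilon_g$.

**Theorem 3.2** (Lower bounds for the curvature condition). *Let Assumption 1 hold and fix $L>0$. Consider a deterministic algorithm with an exact oracle that returns a point with $\operatorname{Hess}f\succeq-\epsilon_H\mathrm{Id}$ for every $f$ satisfying Assumption 2. As $\epsilon_H\to0$, its worst-case number of calls is*

1. *$\Omega(\epsilon_H^{-1/3})$ for every $d\ge2$;*
2. *$\Omega_\theta(\epsilon_H^{-\theta})$ for every $\theta<\min\{\frac{d-2}{3},\frac{3d}{d+4}\}$, if $d\ge3$.*

## 4 Sub-sampled Riemannian trust-regions for finite-sum problems

Let $f=\frac1n\sum_if_i$, where each $f_i$ satisfies Assumption 2. A *component call* returns the value, gradient and Hessian of one $f_i$ at one point. Put $\epsilon=\min\{\epsilon_g,\epsilon_H\}$ and $\bar b=\max\{2,b\}$, and let $\delta\in(0,1)$ be the allowed failure probability.

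We approximate $f$ by multilevel Monte Carlo, as in Heinrich [18]. Let $t_j=2^{-j}t_0$, and let $\mathcal N_j$ be a maximal $t_j$-separated subset of $\mathcal M$. Take a smooth partition of unity $(\omega_{j,p})_{p\in\mathcal N_j}$ with supports in $\{|y-p|\le2t_j\}$ and $\|\nabla^l\omega_{j,p}\|\le Ct_j^{-l}$ for $l\le3$. Define

$$I_jg=\sum_{p\in\mathcal N_j}\omega_{j,p}P_pg,\qquad W_j=I_j-I_{j-1},\qquad I_{-1}=0.$$

Let $J$ be the least positive integer with $Jt_J\le c_0\epsilon$, for a small constant $c_0$. Set

$$r=t_J,\qquad \zeta=r^{3-\bar b},\qquad \Lambda=C\log\frac{2}{r\delta}.$$

A *surrogate* of depth $K$ with parameters $\sigma_j$ is the function $\sum_{j=0}^KW_jf_{S_j}$. Here $f_{S_j}$ is the average over a set of $\lceil\Lambda\sigma_j^{-2}\rceil$ indices drawn uniformly with replacement. We use two surrogates:

- $\tilde f$ has depth $J$ and $\sigma_j=r/t_j$.
- $\bar f$ has depth $K=\min\{j:t_j^3\le\zeta\}$ and $\sigma_j=\min\{1,\zeta/t_j^3\}$.

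The samples are drawn once. The components at a net point are evaluated only when first needed, and the results are stored. Let $E=CJ\zeta$ be the bound on $|\bar f-\tilde f|$ in Lemma A.4.

The algorithm keeps one reference point $z_j$ per level, as in nested variance reduction [19]. It works with

$$F=\tilde f+r\sum_{j=0}^J|\cdot-z_j|^2 .$$

Moving $z_j$ to the current point lowers $F$ there, and this decrease bounds how often level $j$ needs new data.

---

**Algorithm 2** Sub-sampled RTR with cuts

1. Initialize $B$ and $x$ as in Algorithm 1, and set every $z_j=x$. Run Step and Finish with $\Delta=r$ on the objective $F/J$.
2. While the longest side of $B$ exceeds $r$:
   - In the middle third of that side, choose a section $\Sigma$ on which $\bar f$ can be computed with the fewest component calls.
   - If $\Sigma\ne\emptyset$, let $y$ minimize $\bar f$ on $\Sigma$, and set $x=y$ if $\tilde f(y)<\tilde f(x)$.
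   - Set every $z_j=x$.
   - Repeat until $F(x)$ has fallen by more than $2E$: call Step, then set $z_j=x$ for each $j$ with $|x-z_j|>t_j$.
   - Split $B$ along $\Sigma$ and keep the part containing $x$.
3. Output Finish$(B,x,0)$.

---

**Theorem 4.1** (Total sampling cost). *Let Assumption 1 hold, and let every $f_i$ satisfy Assumption 2.*

1. *With probability at least $1-\delta$, Algorithm 2 returns an $(\epsilon_g,\epsilon_H)$-optimal point of $f$ using*
$$\tilde O\big(\min\{\epsilon_g,\epsilon_H\}^{-\max\{2,\ 3(d-1)/(d+2)\}}\big)$$
*component calls. The notation hides powers of $\log(2/(\epsilon\delta))$.*
2. *For small $\epsilon$ and $n\ge C\epsilon^{-2}$, every algorithm, randomized or not, needs $\Omega(\epsilon^{-2})$ component calls in the worst case to succeed with probability $2/3$.*

*Thus the complexity is $\tilde\Theta(\epsilon_g^{-2}+\epsilon_H^{-2})$ for $2\le d\le7$ and large $n$.*

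## 5 Complexity comparisons

The table lists exponents of $1/\epsilon$ when $\epsilon_g=\epsilon_H=\epsilon$. The second row is a benchmark only, since [14] concerns first-order points on a cube. For $d\ge4$, the lower bounds hold up to an arbitrarily small loss in the exponent.

| Dimension $d$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| Oracle calls, [1, 3–5] | 3 | 3 | 3 | 3 | 3 | 3 | 3 |
| Rate of [14] at tolerance $\epsilon^2$ | 2/3 | 6/5 | 3/2 | 12/7 | 15/8 | 2 | $b$ |
| **Oracle calls, Theorem 3.1** | 1/3 | 2/3 | 1 | 4/3 | 5/3 | 2 | $b$ |
| Lower bound, Theorem 3.2 | 1/3 | 1/3 | 2/3 | 1 | 4/3 | 5/3 | $\frac{3d}{d+4}$ |
| Sampled derivatives, [1] | 5 | 5 | 5 | 5 | 5 | 5 | 5 |
| **Component calls, Theorem 4.1** | 2 | 2 | 2 | 2 | 2 | 2 | $b$ |

The sub-sampled algorithm of [1] also evaluates all $n$ function values at each iteration, whereas the cost of Algorithm 2 is independent of $n$. On the other hand, Theorem 4.1 requires Assumption 2 for each component.

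The gains are asymptotic on a fixed manifold, because the constants depend on $d$ and $N$. The bounds count evaluations, and they do not include the arithmetic needed to minimize known models over sections. We report no numerical experiments.

## 6 Conclusion

On a compact manifold, both terms of the inexact trust-region bound of [1] can be lowered past their dimension-free limits. The deterministic bound is tight on surfaces when $\epsilon_H\le\epsilon_g$, and the sampling bound is tight up to logarithms for $d\le7$. We have not closed the gap between Theorems 3.1 and 3.2 for $d\ge3$. We also leave open the necessity of the mixed term in Theorem 3.1, the gain available from randomization, and the optimal sampling exponent for $d\ge8$.

# Supplementary material

## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *The derivatives of $P_pf$ and $m_p$ up to order three are bounded by $C$. If $|y-p|\le t\le2t_0$, then*
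$$\|\nabla^l(P_pf-f)(y)\|\le Ct^{3-l},\qquad l=0,1,2.$$
*The same holds with $m_p$ in place of $P_pf$ if also $t\ge r$.*

*Proof.* Both models are quadratics with bounded coefficients composed with $R_p^{-1}$. This proves the first claim.

By Assumption 2, $P_pf-P_yf=O(t^3)$ on the geodesic ball of radius $t$ about $y$. Its third derivatives are bounded, so its quadratic Taylor polynomial in normal coordinates at $y$ is also $O(t^3)$ on that ball. Equivalence of norms on quadratics shows that the coefficients of degree $l$ are $O(t^{3-l})$. The functions $P_yf$ and $f$ agree to second order at $y$, which gives the estimate.

Finally, $m_p-P_pf$ is a quadratic in $\eta$ whose coefficients of degree $l$ are $O(r^{3-l})$, and $\|\eta\|\le2t$. ∎

**Lemma A.2.** *Let $r\le h\le t_0$. Cheap sections exist as stated in Section 3. A successful scan lowers $F(x)$ by at least $\kappa h^3$, and after any scan,*
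$$F>F(x)-5\kappa h^3\quad\text{on }\Sigma.\tag{4}$$

*Proof.* A maximal $h$-separated subset of $\mathcal M\cap B$ has at most $C(1+\rho/h)^d$ points. The balls around those points $p$ with $|p_i-s|\le h$ cover the section at $s$. For $s$ uniform in the given interval, each point qualifies with probability at most
$$\min\{1,10h/\rho\}\le\frac{11}{1+\rho/h}.$$
Some $s$ therefore gives a cheap section.

Let $v$ be the minimum found by the scan, attained at $y$, and let $v_x=m_x(x)+\Phi(x)$. By (3),
$$F(y)\le v+\kappa h^3,\qquad \min_\Sigma F\ge v-\kappa h^3,\qquad |v_x-F(x)|\le\kappa h^3.$$
If $v\le v_x-3\kappa h^3$, then $F(y)\le F(x)-\kappa h^3$ and $\min_\Sigma F\ge F(y)-2\kappa h^3$. Otherwise, $\min_\Sigma F>v_x-4\kappa h^3\ge F(x)-5\kappa h^3$. ∎

Every resolution used in Algorithm 1 satisfies $r^3\le h^3\le C\max\{r,r^{3-b}\}$. Since $b<3$, Lemma A.2 applies when $r_0$ is small.

Each pass of a while loop cuts a longest side to at most $4/5$ of its length. Hence $\rho$ shrinks by a factor of $4/5$ or better in every $N$ passes. Sums over the passes of a fixed positive or negative power of $\rho$ are therefore at most $C$ times their largest term.

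**Lemma A.3.** *Suppose that $(B,x)$ traps $f$. Step uses at most $C(\Delta/r)^a$ calls. It either moves $x$ within $B$ and lowers $f(x)$ by at least $\kappa r\Delta^2$, or outputs a $(Cr\Delta,Cr)$-optimal point. If all sides of $B$ are at most $\Delta$, then Finish$(B,x,0)$ outputs such a point within the same budget.*

*Proof.* The scan in Step uses $C(1+\Delta/h)^{d-1}\le C(\Delta/r)^a$ calls. If it succeeds, Lemma A.2 gives the decrease.

Suppose it fails, and put $\Phi=5\kappa r|\cdot-x|^2$. This function is nonnegative, vanishes at $x$, and is at least $5\kappa h^3$ on $\partial B^x$. By (4), $(B\cap B^x,x)$ traps $F=f+\Phi$. In both uses of Finish, the initial pair thus traps $F$, and the box has sides at most $4\Delta$.

*The trap is preserved.* A scan does not increase $F(x)$. The added penalty is nonnegative and vanishes at $x$, so $F>F(x)$ still holds on the old faces. The new face is at distance at least $\rho/10$ from $x$. The penalty there is at least $5\kappa h^3$, and (4) gives $F>F(x)$ on that face too.

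*Cost.* There are at most $C\log(8\Delta/r)$ passes. In each of them,
$$\rho/h\le(\Delta/r)^{1/3}(\rho/\Delta)^{1/6}.$$
Summing $C(1+\rho/h)^{d-1}$ over the passes gives $C(\Delta/r)^a$.

*Accuracy.* The weights of the quadratic penalties sum to at most
$$5\kappa r+500\kappa\sum\Big(\frac{r^3}{\rho^2}+r\sqrt{\rho/\Delta}\Big)\le Cr.$$
Their centers lie in the initial box. Hence $\|\operatorname{grad}\Phi\|\le Cr\Delta$ and $\|\operatorname{Hess}\Phi\|\le Cr$ on $\mathcal M\cap B$. The final box contains a local minimizer $x^*$ of $F$, so
$$\|\operatorname{grad}f(x^*)\|\le Cr\Delta,\qquad \operatorname{Hess}f(x^*)\succeq-Cr\,\mathrm{Id}.$$
This box has diameter at most $\sqrt N r$. For the returned point $y$, Lemma A.1 gives
$$\|\operatorname{grad}f(y)\|\le\|\operatorname{grad}m_x(y)\|+Cr^2\le\|\operatorname{grad}m_x(x^*)\|+Cr^2\le Cr\Delta.$$
By the same lemma, $\lambda_{\min}(\operatorname{Hess}m_x)$ varies by at most $Cr$ on $\mathcal M\cap B$ and is within $Cr$ of $\lambda_{\min}(\operatorname{Hess}f)$ there. Thus $\operatorname{Hess}f(y)\succeq-Cr\,\mathrm{Id}$. ∎

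*Proof of Theorem 3.1.* Initially $\mathcal M\cap\partial B$ is empty, so $(B,x)$ traps $f$. Consider a pass of the outer loop in which the algorithm does not stop. Its calls to Step lower $f(x)$ by at least
$$5(\rho/\Delta)^b\,\kappa r\Delta^2=5\kappa h^3.$$
By (4), $f>f(x)$ on the section afterwards, so the retained part still traps $f$. Lemma A.3 now shows that the output is $(Cr\Delta,Cr)$-optimal.

In the outer loop, $\rho/h=(\Delta/r)^{1/3}(\rho/\Delta)^{1-b/3}$, and $(d-1)(1-b/3)=b$. The scan and the calls to Step therefore cost $C(\Delta/r)^a(\rho/\Delta)^b$ per pass. The total, including Finish, is at most $Cr^{-a}\Delta^{a-b}$.

For the second statement, take $r=c\bar r$ with $c$ small and the following choices.

| Dimension | $\bar r$ | $\Delta$ |
|---|---|---|
| $d=2$ | $\min\{\epsilon_g,\epsilon_H\}$ | $1$ |
| $3\le d\le6$ | $\min\{\sqrt{\epsilon_g},\epsilon_H\}$ | $\min\{1,\epsilon_g/\bar r\}$ |
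| $d\ge7$ | $\min\{\sqrt{\epsilon_g},\epsilon_H\}$ | $\bar r$ |

In each row, $\bar r\le\Delta\le1$, $\bar r\Delta\le\epsilon_g$ and $\bar r\le\epsilon_H$. The output is thus $(\epsilon_g,\epsilon_H)$-optimal, and substitution gives the bounds. For $3\le d\le6$, the three terms arise when $\epsilon_g\le\epsilon_H^2$, $\epsilon_H^2\le\epsilon_g\le\epsilon_H$ and $\epsilon_H\le\epsilon_g$, respectively. ∎

### A.2 Proof of Theorem 3.2

Count the output as the last of $T$ queries $x_1,\dots,x_T$. For small $\epsilon>0$, we answer the queries consistently with one smooth function $f$ such that

- $f$ and its derivatives up to order three are bounded by $C$;
- $\lambda_{\min}(\operatorname{Hess}f(x_t))\le-c\epsilon$ for every $t\le T$.

A constant multiple of $f$ then satisfies Assumption 2 with the given $L$. Taking $\epsilon$ to be a large constant multiple of $\epsilon_H$ proves the theorem.

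**Part 1.** We use a ball-merging procedure of the kind found in [20]. Choose $\rho_*\le1$ so that, on geodesic balls of radius at most $\rho_*$, the squared distance from the center is smooth, has uniformly bounded derivatives up to order three, and has Hessian at least $\mathrm{Id}$. Put $w=\epsilon^{1/3}$ and $T=\lfloor\rho_*/(4w)\rfloor$.

For a closed geodesic ball $A$ with center $z$ and radius $\rho\ge2w$, call the concentric open ball of radius $\rho-w$ its *core*. Call the rest of $A$ its *collar*. We maintain a family of balls whose maximal members are disjoint.

*Construction.* If a query lies in the core of a maximal member, the family is unchanged. Otherwise, start with the ball of radius $2w$ centered at the query.

As long as the current ball, of radius $\rho$, meets a maximal member of radius $\rho'$ that it has not yet absorbed, it absorbs that member as follows. The new center is a point of the geodesic between the two centers that is within $\rho'$ of the first and within $\rho$ of the second. The new radius is $\rho+\rho'+2w$.

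The final ball joins the family as the *parent* $A^+$ of each absorbed ball $A$. By construction,
$$\operatorname{dist}(z,z^+)\le\rho^+-\rho-2w.\tag{5}$$
Each child thus lies in the core of its parent, and all collars are disjoint. There are at most $T$ new balls and at most $T$ absorptions, so all radii are at most $4wT\le\rho_*$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
$$g_A=-\epsilon\big(\rho^2+\operatorname{dist}(z,\cdot)^2\big),\qquad \chi_A=\chi\Big(\frac{\rho-\operatorname{dist}(z,\cdot)}{w}\Big),\qquad f=\sum_A\chi_A\,(g_A-g_{A^+}),$$
where $g_{A^+}=0$ if $A$ is maximal. Each query is answered using the current $f$, after the family has been updated.

*Consistency and smoothness.* After the update, the query lies in the core of a maximal ball. Later balls are ancestors of this ball or disjoint from it. The sum over the ancestors telescopes, so $f$ never changes on that core. Since the collars are disjoint, the derivatives of $f$ up to order three are bounded by $C\epsilon w^{-3}=C$.

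*Curvature.* At a query outside all collars, $f$ coincides locally with some $g_A$, and $\operatorname{Hess}g_A\preceq-\epsilon\,\mathrm{Id}$. Any other query lies in the collar of a nonmaximal ball $A$, where
$$f=\chi_Ag_A+(1-\chi_A)g_{A^+}.$$
By (5), on $A$ we have
$$\operatorname{dist}(z,\cdot)^2-\operatorname{dist}(z^+,\cdot)^2\le(\rho^+-\rho)(\rho^++\rho),$$
and hence $g_A\ge g_{A^+}$.

Since $d\ge2$, there is a unit tangent vector $e$ orthogonal to $\operatorname{grad}\operatorname{dist}(z,\cdot)$. The derivative of $\chi_A$ along $e$ vanishes. Moreover, $\operatorname{Hess}\chi_A[e,e]\le0$, because $\operatorname{Hess}\operatorname{dist}(z,\cdot)[e,e]>0$. Therefore
$$\operatorname{Hess}f[e,e]\le-\epsilon+(g_A-g_{A^+})\operatorname{Hess}\chi_A[e,e]\le-\epsilon.$$

**Part 2.** Fix $0<k<d-2$ with $k\ne6$. Constants may now depend on $k$. Put
$$\theta_k=\min\Big\{\frac k3,\frac{3(k+2)}{k+6}\Big\},\qquad T=\lfloor c_1\epsilon^{-\theta_k}\rfloor,\qquad \beta=C_1\epsilon^3\max\{1,T^{6/k-1}\}.$$
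We first choose $C_1$ large and then $c_1$ small. The first entry of the minimum is the smaller one exactly when $k<6$.

For $y\in\mathbb R^N$ and $\tau\ge0$, define
$$\varrho_i=\big(|y-x_i|^2+\beta^{2/3}\big)^{1/2},\qquad \alpha_i=(\tau-(i-1)\beta)_+,\qquad u_i=\Big(\frac{\alpha_i}{\varrho_i^3}\Big)^{k/3},\qquad U=\sum_{i=1}^Tu_i.$$
Let $\Theta$ be smooth, concave and nondecreasing, with $\Theta(s)=s$ for $s\le\frac12$ and $\Theta$ constant on $[1,\infty)$. The objective is the restriction to $\mathcal M$ of
$$f(y)=\int_0^{T\beta}\Theta(U(\tau,y))\,d\tau.$$
We will use the identity
$$\int_0^\tau u_i\,d\tau'=\frac{3}{k+3}\,\alpha_i(\tau)\,u_i(\tau).\tag{6}$$

*Consistency.* For $\tau\le t\beta$, the function $U$ involves only $x_1,\dots,x_t$. For $\tau\ge t\beta$, we have $u_t(\tau,x_t)\ge1$. The integrand then equals $\Theta(1)$ at $x_t$, and all its derivatives vanish there. The answer at $x_t$ thus depends only on $x_1,\dots,x_t$, so the queries and $f$ are well defined by induction.

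*Smoothness.* The ambient derivatives satisfy $\|D^lu_i\|\le Cu_i\varrho_i^{-l}$. Where $U\le1$, Hölder's inequality gives
$$\sum_iu_i\varrho_i^{-l}\le\Big(\sum_iu_i\varrho_i^{-3}\Big)^{l/3},\qquad l=1,2,3.$$
By the chain rule, $\|D^3\Theta(U)\|\le C\sum_iu_i\varrho_i^{-3}$ there. Elsewhere this derivative vanishes.

The function $U$ is nondecreasing in $\tau$. Let $\tau^*$ be the last time in $[0,T\beta]$ with $U(\tau^*,y)\le1$. By (6),
$$\|D^3f(y)\|\le C\sum_iu_i(\tau^*,y)^{1+3/k}\le C.$$

Substituting the definitions, in each of the cases $k<6$ and $k>6$, shows that
$$\frac{T\,(T\beta)^{1+k/3}}{\epsilon}\tag{7}$$
is at most $C_1^{1+k/3}$ times a positive power of $c_1$. We can therefore make (7) as small as we wish. In particular, $0\le f\le T\beta\le1$. Taylor's formula then bounds $Df$ and $D^2f$ as well.

*Curvature.* On $\mathcal M$,
$$\operatorname{tr}\operatorname{Hess}\varrho_i^2=2d+O(\varrho_i),\qquad \|\operatorname{grad}\varrho_i^2\|^2\le4\varrho_i^2.$$
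Since $k<d-2$, it follows that
$$\operatorname{tr}\operatorname{Hess}\varrho_i^{-k}\le-k\,(d-2-k-C\varrho_i)\,\varrho_i^{-k-2}\le-c\varrho_i^{-k-2}+C.$$

Fix a query $x_t$, and choose $\tau'\le t\beta$ with $U(\tau',x_t)=\frac12$. Evaluate $u_i$, $\alpha_i$ and $\varrho_i$ at $(\tau',x_t)$, and put $v_i=\alpha_i/\varrho_i^2$. We have $\Theta''\le0$ and $0\le\Theta'\le1$, with $\Theta'(U)=1$ up to time $\tau'$. Using (6),
$$\operatorname{tr}\operatorname{Hess}f(x_t)\le-c\sum_iu_iv_i+CT(T\beta)^{1+k/3}.\tag{8}$$

Consider the indices with $0<v_i<\epsilon$. They satisfy both
$$u_i=(v_i/\varrho_i)^{k/3}\le C_1^{-k/9}\qquad\text{and}\qquad u_i=(v_i^3/\alpha_i)^{k/6}\le(\epsilon^3/\alpha_i)^{k/6}.$$
The positive $\alpha_i$ are spaced $\beta$ apart. Apply the first bound to the smallest of them and the second bound to the others. This gives
$$\sum_{i:\,v_i<\epsilon}u_i\le C_1^{-k/9}+\sum_{j=1}^T\Big(\frac{\epsilon^3}{j\beta}\Big)^{k/6}\le C_1^{-k/9}+C\,C_1^{-k/6}\le\frac14$$
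for large $C_1$.

Since $\sum_iu_i=\frac12$, we obtain $\sum_iu_iv_i\ge\epsilon/4$. With (7) small, (8) yields $\operatorname{tr}\operatorname{Hess}f(x_t)\le-c\epsilon$. Some eigenvalue is therefore at most $-c\epsilon/d$. Letting $k$ approach $d-2$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

For small $c_0$, the choice of $J$ gives $J=O(\log(2/\epsilon))$ and $r\ge c_0\epsilon/(2J)$. Also, $\zeta\ge r$ and $K\le J$.

**Lemma A.4.** *The function $\tilde f$ and its derivatives up to order three are bounded by $CJ$. With probability at least $1-\delta$, everywhere on $\mathcal M$,*
$$\|\nabla^l(\tilde f-f)\|\le CJr\quad(l=0,1,2),\qquad |\bar f-\tilde f|\le E=CJ\zeta.$$

*Proof.* Let $g$ satisfy Assumption 2. Near a point $y$,
$$I_jg-P_yg=\sum_p\omega_{j,p}\,(P_pg-P_yg),$$
and the sum has boundedly many nonzero terms. By Lemma A.1 and the Leibniz rule, its $l$-th derivative at $y$ is $O(t_j^{3-l})$ for $l\le3$. Hence
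$$\|\nabla^l(I_jg-g)\|\le Ct_j^{3-l}\quad(l\le2),\qquad \|\nabla^lW_jg\|\le Ct_j^{3-l}\quad(l\le3).\tag{9}$$
For $j=0$, the second bound uses that $t_0$ is a constant. This proves the first claim.

Fix a level of either surrogate, a point, and an order $l\le2$. Each coordinate of $\nabla^lW_j(f_{S_j}-f)$ is an average of independent centered variables bounded by $Ct_j^{3-l}$. By Hoeffding's inequality, its absolute value exceeds $C\sigma_jt_j^{3-l}$ with probability at most $2e^{-\Lambda/2}$.

Take a union bound over the levels, the coordinates, and a net of spacing $\sigma_jt_j$. This spacing is at least $r^2$, so the net has at most $Cr^{-2d}$ points. The bound (9) for order $l+1$ extends the estimate from the net to $\mathcal M$. With probability at least $1-\delta$, we thus have
$$\|\nabla^lW_j(f_{S_j}-f)\|\le C\sigma_jt_j^{3-l}$$
for all these levels and orders.

A surrogate of depth $K'$ differs from $f$ by
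$$(I_{K'}f-f)+\sum_{j\le K'}W_j(f_{S_j}-f).$$
Substituting the two choices of $\sigma_j$ gives the estimates for $\tilde f$, and $|\bar f-f|\le CJ\zeta$. Since $r\le\zeta$, the last claim follows. ∎

*Proof of part 1.* Work on the event of Lemma A.4. The function $F/J$ satisfies Assumption 2 with a constant independent of $J$ and of the reference points. Lemma A.3 therefore applies to it, with the corresponding $\kappa$.

*Correctness.* We maintain the invariant
$$x\in B,\qquad \tilde f>F(x)\quad\text{on }\mathcal M\cap\partial B.$$
Since $F\ge\tilde f$, this implies that $(B,x)$ traps $F/J$.

The possible move to $y$, followed by the reset of all reference points, does not increase $F(x)$. Afterwards,
$$F(x)=\tilde f(x)\le\min_\Sigma\tilde f+2E.$$
Each successful Step lowers $F(x)$ by at least $r^3$. Each subsequent move of $z_j$ lowers it by more than $rt_j^2$. When the inner loop ends, $\tilde f>F(x)$ on $\Sigma$, so the invariant survives the split.

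By Lemma A.3, the output is $(Cr^2,Cr)$-optimal for $F/J$. The gradient and Hessian of $F-f$ are bounded by $CJr$. The output is thus $(CJr,CJr)$-optimal for $f$, and $CJr\le\epsilon$ when $c_0$ is small.

*Cost of evaluating $\tilde f$.* All points queried by Step and Finish lie within $Cr$ of the point $x$ at which the procedure was called, and hence within $Ct_j$ of $z_j$. While $z_j$ is fixed, level $j$ therefore needs only boundedly many points of $\mathcal N_j\cup\mathcal N_{j-1}$. These cost $O(\Lambda t_j^2/r^2)$ component calls.

During one inner loop, $z_j$ moves at most $1+2E/(rt_j^2)$ times. Including the reset and the evaluation at $y$, a pass costs at most
$$C\Lambda\sum_{j=0}^J\frac{t_j^2}{r^2}\Big(1+\frac{E}{rt_j^2}\Big)=\tilde O(r^{-2}+\zeta r^{-3})=\tilde O(r^{-\bar b}).$$

*Cost of evaluating $\bar f$.* Level $j$ needs only net points within $4t_j$ of $\Sigma$. For a uniformly placed section, the count in Lemma A.2 bounds their expected number by $C(1+\rho/t_j)^{d-1}\le Ct_j^{-(d-1)}$. By linearity of expectation, some section costs at most
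$$C\Lambda\sum_{j=0}^K\Big(1+\frac{t_j^6}{\zeta^2}\Big)t_j^{-(d-1)}=\tilde O(\zeta^{-2}+\zeta^{-a}).$$
For $d\le7$, we have $\zeta=r$ and $a\le2$. For $d\ge7$, we have $a\ge2$ and $\zeta^{-a}=r^{-(3-b)a}=r^{-b}$. In both cases the cost is $\tilde O(r^{-\bar b})$.

There are $O(J)$ passes, so the total is $\tilde O(\epsilon^{-\bar b})$. ∎

*Proof of part 2.* Choose a Morse function $\phi_1$ whose Hessian is nowhere the zero operator. Such functions are generic by Thom's jet transversality theorem, because vanishing of the Hessian has codimension $d(d+1)/2>d$. Let $\phi_2=-\phi_1\circ\Psi$, where $\Psi$ is a diffeomorphism close to the identity in $C^2$ that moves every critical point of $\phi_1$. Scale both functions to satisfy Assumption 2.

By compactness, there is $\gamma>0$ such that, at every point,
$$\max_{l=1,2}\|\operatorname{grad}\phi_l\|>2\gamma,\qquad \min_{l=1,2}\lambda_{\min}(\operatorname{Hess}\phi_l)<-2\gamma.$$
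Put $\mu=\epsilon/\gamma$, and assume $\mu\le1/4$. No point is $(\epsilon_g+\epsilon,\epsilon_H+\epsilon)$-optimal for both $\mu\phi_1$ and $\mu\phi_2$.

Under hypothesis $l\in\{1,2\}$, draw the components independently from $\{\pm\phi_1,\pm\phi_2\}$. Give $\pm\phi_l$ the probabilities $\frac14\pm\frac\mu2$, and give each of the other two probability $\frac14$. The mean is $\mu\phi_l$. For $n\ge C\epsilon^{-2}$, Chebyshev's inequality shows that, with probability at least $0.99$, the gradient and Hessian of $f-\mu\phi_l$ are everywhere at most $\epsilon$ in norm.

An algorithm that succeeds with probability $2/3$ therefore identifies $l$ with probability at least $0.65$. Each newly inspected component contributes $O(\mu^2)$ to the Kullback–Leibler divergence between the two transcripts, even if the component is revealed entirely. By Pinsker's inequality, the algorithm must inspect $\Omega(\mu^{-2})=\Omega(\epsilon^{-2})$ components. ∎
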